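\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short convergence proof for reflective Kaczmarz algorithms\\ for least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [Shao, arXiv:2407.19226], an error bound for averages of random reflections, due to
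[Steinerberger, Q. Appl. Math., 79:3, 419--429, 2021], was extended from invertible linear
systems to least squares. Both proofs establish a spectral gap, deduce that correlations
between iterates decay, and sum over all pairs of iterates. We replace these three steps
by one short induction. It gives a residual bound that contains no condition number, holds
for matrices of any rank, and has the best possible constants. Shao's theorem follows at
once. The same induction applies to the randomised block algorithms.
\end{abstract}

\section{Introduction}

The randomised Kaczmarz method \cite{SV} solves a linear system by projecting onto
randomly chosen equations. Steinerberger \cite{St} proposed to reflect instead, and to
average the resulting points. Let $A$ be a nonzero real $m\times n$ matrix with rows
$A_1^\T,\ldots,A_m^\T$, and let $\vb\in\mathbb{R}^m$. Starting from any
$\vx_0\in\mathbb{R}^n$, the \emph{reflective Kaczmarz algorithm} computes
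\begin{equation}\label{eq:alg}
\vx_{k+1}=\vx_k+2\,\frac{b_{i_k}-A_{i_k}^\T\vx_k}{\|A_{i_k}\|^2}\,A_{i_k},
\qquad
\bar\vx_N=\frac1N\sum_{k=0}^{N-1}\vx_k,
\end{equation}
where the indices $i_k$ are independent and $i_k=i$ with probability
$\|A_i\|^2/\|A\|_\F^2$.

Steinerberger analysed \eqref{eq:alg} for invertible $A$, and Shao extended the analysis
to least squares. Suppose that $A$ has full column rank and smallest singular value
$\sigma_{\min}$. Put $\vx_*=A^+\vb$, $\vc=\vb-A\vx_*$ and
$\kappa_\F=\|A\|_\F/\sigma_{\min}$. Then \cite[Theorem 3.3]{Shao} states that
\begin{equation}\label{eq:shao}
\E\|\bar\vx_N-\vx_*\|^2\le
\frac{1+\kappa_\F^2}{N}\|\vx_0-\vx_*\|^2
+\Big(2+2\kappa_\F^2+10\frac{\kappa_\F^6}{N^2}\Big)\frac{\|\vc\|^2}{\|A\|_\F^2}.
\end{equation}
The purpose of this paper is to give a simpler proof of \eqref{eq:shao}.

The proofs in \cite{St,Shao} follow one plan, as do the analyses of the restarted
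algorithm in \cite{YLZ} and of averaged projections in \cite{EGW}. First, the norm of the
mean iteration matrix is bounded away from $1$. For reflections this requires control of
both ends of its spectrum. Second, the correlation between the $k$-th and $\ell$-th errors
is shown to decay geometrically in $|k-\ell|$. Third, these estimates are summed over all
pairs $(k,\ell)$. In \cite{Shao} this produces two double series, one of which is the
source of the term $\kappa_\F^6/N^2$. Our proof needs no spectral gap, no decay estimate
and no double series.

\subsection{The randomised algorithm for least squares}

We prove a stronger statement that is better suited to induction. For $A$ of any rank (see
Theorem \ref{thm:main}),
\begin{equation}\label{eq:intro}
\E\|A(\bar\vx_N-\vx_*)\|^2\le\frac{\|A\|_\F^2}{N}\|\vx_0-\vx_*\|^2+2\|\vc\|^2 .
\end{equation}
Dividing by $\sigma_{\min}^2$ gives \eqref{eq:shao} without the summands $1$, $2$ and
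$10\kappa_\F^6/N^2$. The idea is to remove the first term from the sum of the errors. In
the residual norm this lowers the mean square of the sum by at most
$\|A\|_\F^2\|\vx_0-\vx_*\|^2$, whatever $N$ is. What remains is a shorter run of the same
algorithm.

Several ingredients are known. The one-step formulas in Lemma \ref{lem:step} appear in
\cite[Section 3]{Shao}, and we prove them again. Multiplying a sum of errors by the
Hessian to make it telescope, and working in the residual norm, are standard for averaged
stochastic gradient descent \cite{PJ,BM}. The closest calculation we know is that of Jain
et al.\ \cite[Section 3.1]{JKK}, where the Hessian cancels a geometric series inside a
double sum of covariances. It is carried out for step sizes that correspond to replacing
the $2$ in \eqref{eq:alg} by a number below $1$, and it uses that the mean iteration
matrix is positive semidefinite, which can fail for reflections. For projections and
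consistent systems, a bound like \eqref{eq:intro} follows by summing the decrease of the
squared distance to the solution, see e.g.\ \cite[Theorem 9]{DD}. Reflections give no such
decrease. What we add is the inequality \eqref{eq:key}, which takes its place, and the
induction built on it.

\subsection{The block algorithms}

Two randomised block versions of \eqref{eq:alg} are analysed in
\cite[Theorems 4.4, 4.6, 4.9 and 4.11]{Shao}. In Section \ref{sec:block} we show that the
same induction covers both, for consistent and inconsistent systems. It removes the
assumption, made there in the inconsistent case, that the expected errors stay bounded.
The leading coefficient stated in those four theorems needs a correction by a factor of
$2$, see Remark \ref{rem:factor}. Section \ref{sec:block} is not used in the proof of
\eqref{eq:shao}. We do not treat the deterministic algorithm of \cite[Section 5]{Shao}.

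\section{Preliminaries}

We write $\|A\|$, $\|A\|_\F$, $A^+$ and $\sigma_{\min}$ for the operator norm, Frobenius
norm, pseudoinverse and smallest nonzero singular value of $A$. We set
$\kappa=\|A\|/\sigma_{\min}$ and $\kappa_\F=\|A\|_\F/\sigma_{\min}$. For symmetric
matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. If $M\succeq0$, then
$\|\vv\|_M^2=\vv^\T M\vv$. A least squares solution is a minimiser $\vx_*$ of
$\|A\vx-\vb\|$. Its residual $\vc=\vb-A\vx_*$ satisfies the normal equations $A^\T\vc=0$.

\section{The randomised algorithm for least squares}\label{sec:main}

Fix a least squares solution $\vx_*$ with residual $\vc$, and set
\[
\ve_k=\vx_k-\vx_*,\qquad M=\frac{A^\T A}{\|A\|_\F^2},\qquad
\rho=\frac{\|\vc\|}{\|A\|_\F}.
\]
Note that $0\preceq M\preceq I$.

\begin{lem}\label{lem:step}
For every starting point $\vx_0$,
\begin{equation}\label{eq:step}
\E\,\ve_1=(I-2M)\ve_0,\qquad \E\|\ve_1\|^2\le\|\ve_0\|^2+4\rho^2 .
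\end{equation}
\end{lem}

\begin{proof}
If row $i$ is chosen, then
\[
\ve_1=\ve_0+\frac{2(c_i-A_i^\T\ve_0)}{\|A_i\|^2}A_i,
\qquad\text{so}\qquad
\|\ve_1\|^2=\|\ve_0\|^2+\frac{4c_i(c_i-A_i^\T\ve_0)}{\|A_i\|^2}.
\]
Average over the nonzero rows with weights $\|A_i\|^2/\|A\|_\F^2$, and use
$\sum_ic_iA_i=0$.
\end{proof}

\begin{thm}[Convergence rate for least squares]\label{thm:main}
For every $\vx_0$ and $N\ge1$, the algorithm \eqref{eq:alg} satisfies
\begin{equation}\label{eq:res}
\E\|A(\bar\vx_N-\vx_*)\|^2\le\frac{\|A\|_\F^2}{N}\|\vx_0-\vx_*\|^2+2\|\vc\|^2 .
\end{equation}
In particular, if $A$ has full column rank, then
\begin{equation}\label{eq:err}
\E\|\bar\vx_N-\vx_*\|^2\le\frac{\kappa_\F^2}{N}\|\vx_0-\vx_*\|^2
+2\kappa_\F^2\frac{\|\vc\|^2}{\|A\|_\F^2},
\end{equation}
and hence \eqref{eq:shao} holds.
\end{thm}

\begin{proof}
Let $\vs_N=\ve_0+\cdots+\ve_{N-1}$. We show by induction on $N$ that, for every starting
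point,
\begin{equation}\label{eq:claim}
\E\|\vs_N\|_M^2\le N\|\ve_0\|^2+2N(N-1)\rho^2 .
\end{equation}
Both sides vanish for $N=0$, so let $N\ge1$. By \eqref{eq:step} we have
$\E\,\ve_{k+1}=(I-2M)\E\,\ve_k$ for all $k$, so $2M\,\E\,\vs_N$ telescopes to
$\ve_0-(I-2M)^N\ve_0$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
\E\|\vs_N\|_M^2-\E\|\vs_N-\ve_0\|_M^2
&=\ve_0^\T\big(2M\,\E\,\vs_N-M\ve_0\big)\\
&=\|\ve_0\|^2-\ve_0^\T\big(M+(I-2M)^N\big)\ve_0\;\le\;\|\ve_0\|^2,
\end{aligned}
\end{equation}
because each eigenvalue $t\in[0,1]$ of $M$ satisfies $(1-2t)^N\ge\min\{0,1-2t\}\ge-t$.

Given $\vx_1$, the vector $\vs_N-\ve_0$ is the sum of the first $N-1$ errors of the same
algorithm started at $\vx_1$. So \eqref{eq:key}, the induction hypothesis and
\eqref{eq:step} give
\[
\E\|\vs_N\|_M^2\le\|\ve_0\|^2+(N-1)\big(\|\ve_0\|^2+4\rho^2\big)+2(N-1)(N-2)\rho^2,
\]
which is \eqref{eq:claim}. Multiplying \eqref{eq:claim} by $\|A\|_\F^2/N^2$ gives
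\eqref{eq:res}. For full column rank, $\|A\vv\|\ge\sigma_{\min}\|\vv\|$ then gives
\eqref{eq:err}.
\end{proof}

The bound \eqref{eq:err} also holds for $A$ of any rank if $\vx_*$ is the least squares
solution nearest to $\vx_0$. In that case every $\ve_k$ lies in the row space of $A$, on
which $\|A\vv\|\ge\sigma_{\min}\|\vv\|$.

\begin{rem}\label{rem:sharp}
The constants $1$ and $2$ in \eqref{eq:res} and \eqref{eq:err} cannot be lowered. Let $A$
have $n\ge2$ orthonormal columns and no zero row. Then $M=I/n$, $\kappa_\F^2=n$, and
\eqref{eq:step} holds with equality. Iterating the identity in \eqref{eq:key} gives
\[
\E\|\vs_N\|^2=\sum_{k=0}^{N-1}\Big(n-1-n\big(1-\tfrac2n\big)^{N-k}\Big)
\big(\|\ve_0\|^2+4k\rho^2\big).
\]
As $N\to\infty$, it follows that $\E\|\bar\vx_N-\vx_*\|^2\to2(1-\frac1n)\|\vc\|^2$, and
that $N\,\E\|\bar\vx_N-\vx_*\|^2\to(n-1)\|\ve_0\|^2$ when $\vc=0$. Each term of the two
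bounds is thus attained up to the factor $1-\frac1n$.
\end{rem}

\section{The block algorithms}\label{sec:block}

In this section $A$ has full column rank and no zero row. For a set $Z$ of row indices,
let $A_Z$, $\vb_Z$ and $\vc_Z$ consist of the corresponding rows. The block iteration of
\cite{Shao} is
\begin{equation}\label{eq:block}
\vx_{k+1}=\vx_k+2A_Z^+(\vb_Z-A_Z\vx_k),
\end{equation}
where $Z$ is drawn independently at each step by one of two rules.
\begin{itemize}
\item {\bf Algorithm 1:} Given a partition $Z_1,\ldots,Z_p$ of the rows, take $Z=Z_i$ with
probability $\|A_{Z_i}\|_\F^2/\|A\|_\F^2$. We write
$\gamma=\min_i\|A_{Z_i}\|_\F/\|A_{Z_i}\|$.
\item {\bf Algorithm 2:} Given $1\le q\le n$, draw $i_1,\ldots,i_q$ independently as in
\eqref{eq:alg} and take $Z=\{i_1,\ldots,i_q\}$.
\end{itemize}

Let $P_Z=A_Z^+A_Z$ be the orthogonal projection onto the row space of $A_Z$. From now on
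$M=\E\,P_Z$, which agrees with Section \ref{sec:main} when the blocks are single rows. The
proof of \eqref{eq:claim} used only that the steps are independent and identically
distributed, that $0\preceq M\preceq I$, and that \eqref{eq:step} holds for every starting
point. So it remains to check \eqref{eq:step} and to bound $M$ from below. For Algorithm 2
we use the usual second moment calculation for sampling by squared norms, as in
\cite{FKV,MTMN}.

\begin{lem}\label{lem:K}
We have $\|\vv\|^2\le K\|\vv\|_M^2$ for all $\vv$, where $K=\kappa_\F^2/\gamma^2$ for
{\bf Algorithm 1} and $K=1+(\kappa_\F^2-1)/q$ for {\bf Algorithm 2}.
\end{lem}

\begin{proof}
Let $G=A^\T A/\|A\|_\F^2\succeq\kappa_\F^{-2}I$. For Algorithm 1, averaging
$P_Z\succeq A_Z^\T A_Z/\|A_Z\|^2$ gives $M\succeq\gamma^2G$.

For Algorithm 2, put $B=\sum_{j=1}^qP_{\{i_j\}}$ and $C=(I+(q-1)G)^{-1}$. Then $P_ZB=B$,
$\E B=qG$ and $\E B^2=qG+q(q-1)G^2=qGC^{-1}$. Hence
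\[
0\preceq\E\big[(P_Z-BC)^\T(P_Z-BC)\big]=M-qGC .
\]
The eigenvalues of $qGC$ have the form $qt/(1+(q-1)t)$ with $t\ge\kappa_\F^{-2}$, so they
are at least $1/K$.
\end{proof}

\subsection{Consistent linear systems}

\begin{thm}[Convergence rate of the block algorithms, consistent case]\label{thm:cons}
If $A\vx_*=\vb$, then both algorithms satisfy
\[
\E\|\bar\vx_N-\vx_*\|^2\le\frac KN\|\vx_0-\vx_*\|^2 .
\]
\end{thm}

\begin{proof}
Here $\ve_1=(I-2P_Z)\ve_0$ and $I-2P_Z$ is orthogonal, so \eqref{eq:step} holds with
$\rho=0$. Apply \eqref{eq:claim} and Lemma \ref{lem:K}.
\end{proof}

\begin{rem}\label{rem:factor}
Let $K'=\kappa_\F^2/\gamma^2$ for Algorithm 1 and $K'=\kappa^2\kappa_\F^2/q$ for
Algorithm 2. The four block theorems of \cite{Shao} are stated with $1+K'/2$ in place of
$K$. This coefficient is too small. For $A=I_n$ and single rows we have $K'=n$, while by
Remark \ref{rem:sharp} the coefficient must be at least $n-1$, which exceeds $1+n/2$ for
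$n\ge5$. The factor $2$ in front of the cross terms is lost in the last step of the proofs
there. Restoring it gives $1+K'$, and $K\le1+K'$ for both algorithms.
\end{rem}

\subsection{Inconsistent linear systems}

For an inconsistent system $\E[A_Z^+\vc_Z]$ need not vanish, so \eqref{eq:step} can fail
around $\vx_*$. We centre the errors at a weighted least squares solution instead, as
Goldshlager, Hu and Lin \cite{GHL} did for block projections.

\begin{thm}[Convergence rate of the block algorithms, inconsistent case]\label{thm:incons}
Let $\vx_*=A^+\vb$ and $r^2=\E\|A_Z^+\vc_Z\|^2$. Then both algorithms satisfy
\[
\E\|\bar\vx_N-\vx_*\|^2\le K\left(\frac{\|\vx_0-\vx_*\|}{\sqrt N}+\sqrt6\,r\right)^2 .
\]
\end{thm}

\begin{proof}
Put $\vd=M^{-1}\E[A_Z^+\vc_Z]$, $\vg=A_Z^+\vc_Z-P_Z\vd$ and $\rho^2=\E\|\vg\|^2$. Then
$\E\,\vg=0$ and $P_Z\vg=\vg$, so $r^2=\rho^2+\|\vd\|_M^2$. Let $\vy=\vx_*+\vd$ and
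$\vu_k=\vx_k-\vy$. By \eqref{eq:block},
\[
\vu_1=(I-2P_Z)\vu_0+2\vg=(I-2P_Z)(\vu_0-2\vg).
\]
Thus \eqref{eq:step} holds with $\vu$ in place of $\ve$, and we obtain
\[
\E\|\bar\vx_N-\vy\|^2\le\min\{1,K/N\}\,\|\vu_0\|^2+2K\rho^2 .
\]
For $N\ge K$ this follows from \eqref{eq:claim} and Lemma \ref{lem:K}. For $N<K$ it
follows from convexity and $\E\|\vu_k\|^2\le\|\vu_0\|^2+4k\rho^2$. Since
$\|\vu_0\|\le\|\ve_0\|+\|\vd\|$, the triangle inequality gives
\[
\big(\E\|\bar\vx_N-\vx_*\|^2\big)^{1/2}
\le\sqrt{K/N}\,\|\ve_0\|+2\|\vd\|+\sqrt{2K}\,\rho .
\]
Finally, $\|\vd\|\le\sqrt K\|\vd\|_M$ by Lemma \ref{lem:K}, and
$2\|\vd\|_M+\sqrt2\,\rho\le\sqrt6\,r$ by the Cauchy--Schwarz inequality.
\end{proof}

In \cite[Theorems 4.9 and 4.11]{Shao} it is assumed that $\E\|\ve_k\|\le E$ for all $k<N$,
and inconsistency contributes an error term $O(K'R(R+E))$. For the two algorithms,
respectively,
\[
R=\frac{\|\vc\|}{\|A\|_\F}\max_i\|A_{Z_i}\|_\F\|A_{Z_i}^+\|,
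\qquad
R=\frac{\sqrt q\,\|A\|\|\vc\|}{\|A\|_\F}\max_Z\|A_Z^+\|,
\]
where we take the last maximum over the sets that can be drawn. Averaging
$\|A_Z^+\vc_Z\|^2\le\|A_Z^+\|^2\|\vc_Z\|^2$ shows that $r\le R$. Also $\|\ve_0\|\le E$,
and $K\le2K'$ because $q\le n\le\kappa_\F^2$. Expanding the square in Theorem
\ref{thm:incons} therefore recovers this error term, using only the initial error in place
of $E$.

\end{document}
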